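# Growth determines the dimension of nearest neighbour representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maps from a finite metric space with distinct distances into Euclidean space are studied that preserve the nearest neighbour of every point. It is proved that, for each such space, the least possible dimension equals the *growth exponent* of its nearest neighbour graph up to an absolute constant factor. The lower bound comes from an estimate for the size of components, which is shown to be sharp: in each fixed dimension $m\geqslant2$, the largest component of depth at most $D$ that a nearest neighbour graph can have contains $\Theta(D^{2m+1})$ points. This extends a planar theorem of Eppstein, Paterson, and Yao. Moreover, Heitzig's conjecture is proved that every space of up to thirteen points has a nearest neighbour representation in three dimensions.

## 1 Introduction

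A picture of distance data should at least tell correctly which object is closest to which. Heitzig [Hei02] called such a picture a *nearest neighbour representation*. He showed that the analogous information about farthest neighbours always fits into the plane (see also [Ran24, A+26]), while nearest neighbours do not. One obstacle is a point that is the nearest neighbour of too many others. A less obvious one follows from a theorem of Eppstein, Paterson, and Yao [EPY97]: in the plane, the largest component of depth $D$ of a nearest neighbour graph has $\Theta(D^5)$ points. Hence even large binary trees cannot be represented there.

Later work has mostly dealt with worst cases or with a fixed dimension. Ranđelović [Ran24] proved that dimension of order $\log n$ is necessary and sufficient for all $n$-point spaces, even if farthest neighbours are preserved too. Worst-case bounds for several neighbours are given in [ACFY24]. A version of the planar recognition problem is NP-hard [EW96], and [SSX25] gives algorithms that preserve most neighbours in a fixed dimension.

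The aim of this paper is to find the dimension that a *given* space needs. It turns out that, up to a constant factor, the only obstacle is the speed at which balls grow in the nearest neighbour graph. If all edges had to be equally long, the necessity of slow growth would follow by comparing volumes. But their lengths may differ by arbitrary factors, and this freedom raises the possible exponent of growth in dimension $m\geqslant2$ from $m$ to $2m+1$. The main step is to show that it raises it no further. Counting long edges by the kissing number would only give an exponent that is exponential in $m$.

Two ideas are borrowed. Dividing space into concentric shells and following the long edges that cross them is, as I remember it, the plan of the planar argument in [EPY97]. I know of no earlier determination of the exponent for any $m\geqslant3$. The representations are built with random walks and the local lemma, one range of distances at a time. This is the method by which Krauthgamer and Lee [KL07] embedded trees of polynomial growth into grids with diagonals. Table 1 lists the results.

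Table 1: Euclidean nearest neighbour representations of finite metric spaces with distinct distances

| question | earlier work | this paper |
|---|---|---|
| least dimension for a given $n$-point space | $O(\log n)$ [Ran24] | $\Theta(\text{growth exponent})$, Theorem 7 |
| largest component of depth $\leqslant D$ in dimension $m$ | $\Theta(D^5)$ for $m=2$ [EPY97] | $\Theta(D^{2m+1})$ for each fixed $m\geqslant2$, Theorem 5 |
| number of points always representable in dimension 3 | 13 conjectured [Hei02] | exactly 13, Theorem 9 |

## 2 Representations, drawings, and growth

Throughout, $X$ is a finite metric space with at least two points whose pairwise distances are all different. Thus each $x$ has a unique nearest neighbour $\mathrm{nn}(x)$. We write $\mathbb E_m$ for Euclidean $m$-space and $e_1,\dots,e_m$ for its standard basis. An injective map $f:X\to\mathbb E_m$ is a *nearest neighbour representation* if
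$$|fx-f\,\mathrm{nn}(x)|<|fx-fy|\qquad\text{whenever } y\notin\{x,\mathrm{nn}(x)\}.$$
Let $\dim_{\rm nn}X$ be the least $m$ for which such a map exists.

The *nearest neighbour graph* $G_{\rm nn}(X)$ has the edges $(x,\mathrm{nn}(x))$. Each of its components is a *bi-rooted tree*: two *roots* point to each other, and all other edges are directed towards them. Every forest of bi-rooted trees occurs in this way [Hei02, Proposition 5]. The *depth* of a vertex is its number of steps to the nearer root, and that of a component is the largest depth of its vertices.

Forgetting directions and merging each double edge, we obtain an ordinary forest. Let $B(v,r)$ be the set of vertices at most $r$ steps from $v$ in this forest. The *growth exponent* is
$$\gamma(X):=\max_{v\in X,\ r\in\{1,2,\dots\}}\frac{\log|B(v,r)|}{\log(r+1)}\ \geqslant1 .$$
In other words, it is the least $\gamma$ for which $|B(v,r)|\leqslant(r+1)^\gamma$ always holds.

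In constructions it is convenient to allow edges of equal length. Suppose the vertices of a bi-rooted tree are placed at distinct points of $\mathbb E_m$, and let $\ell(y)$ be the length of the edge leaving $y$. Call this drawing *strict* if $\ell(y)\geqslant\ell(z)$ for each edge $(y,z)$, and $|y-z|>\max\{\ell(y),\ell(z)\}$ for distinct non-adjacent $y,z$. A *unit drawing* of a tree has edges of length 1 and all other distances greater than 1. It is strict for every choice of the roots.

**Lemma 1** *If each component of $G_{\rm nn}(X)$ has a strict drawing in $\mathbb E_m$, then $X$ has a nearest neighbour representation in $\mathbb E_m$.*

*Proof.* Keep the directions of all edges, and stretch each edge leaving a vertex of depth $n$ by the factor $1+n\varepsilon$. The edge leaving a vertex is now strictly shorter than all other edges at that vertex. For small $\varepsilon>0$, the inequalities for non-adjacent pairs persist. Finally, move the components far apart. □

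A further small perturbation makes all distances in the image different.

Below, $C$ denotes absolute constants and $C_m$ constants depending only on $m$. Their values may change from line to line.

## 3 Disproving nearest neighbour representability

Let $Y\subseteq\mathbb E_m$ be the finite vertex set of a tree with a single root $o$. For $y\neq o$, let $p(y)$ be its parent and $\ell(y):=|y-p(y)|$. Call $Y$ *admissible* if
$$|y-z|\geqslant\ell(y)\qquad\text{for all } y\in Y\setminus\{o\},\ z\in Y\setminus\{y\}.\tag{1}$$
In a nearest neighbour representation, every connected set of vertices is admissible when rooted at one of its vertices of least depth.

Edges of very different lengths that start near the root will turn out to form almost right or obtuse angles. We need to know how little room such edges leave.

**Lemma 2** *Let $\eta>0$, let $u_1,\dots,u_j\in\mathbb E_m$ be unit vectors with $\langle u_i,u_k\rangle\leqslant\eta$ for $i\neq k$, and put*
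$$K:=\{x:\ |x|\leqslant1,\ \langle x,u_i\rangle\leqslant\eta\text{ for all }i\}.$$

*(a) If $\eta\leqslant8^{-m}$, then $j\leqslant2m$.*

*(b) If $j=m+s$ with $1\leqslant s\leqslant m$, then $K$ lies within distance $C_m\sqrt\eta$ of a linear subspace of dimension $m-s$.*

*Proof.* Part (b) is trivial for $\eta>8^{-m}$, so assume $\eta\leqslant8^{-m}$ throughout. Let a prime denote orthogonal projection onto $u_1^\perp$. If $a,b$ lie in the unit ball and $\langle a,b\rangle,\langle a,u_1\rangle,\langle b,u_1\rangle\leqslant\eta$, then
$$\langle a',b'\rangle=\langle a,b\rangle-\langle a,u_1\rangle\langle b,u_1\rangle\leqslant2\eta .$$
If $i\geqslant2$ and $|u_i'|<1/2$, then $\langle u_i,u_1\rangle<-\sqrt3/2$. Two such vectors would have inner product greater than $1/2$, so there is at most one. Normalizing the other projections, we obtain at least $j-2$ unit vectors in $u_1^\perp$ that satisfy the hypothesis with $8\eta$. The set belonging to them contains $K'$. Part (a) follows by induction on $m$, since there are no unit vectors in dimension zero.

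For (b), the vectors are linearly dependent. After renumbering and scaling, a dependence takes the form
$$\sum_{i\in J}a_iu_i=\sum_{i\notin J}a_iu_i=:w,\qquad 1\in J,\quad 0\leqslant a_i\leqslant a_1=1 .$$
Taking the inner product of the two sides gives $|w|^2\leqslant j^2\eta$. For $x\in K$ we get
$$-\langle x,u_1\rangle=\sum_{i\in J\setminus\{1\}}a_i\langle x,u_i\rangle-\langle x,w\rangle\leqslant j\eta+j\sqrt\eta .$$
So $K$ lies within $2j\sqrt\eta$ of $u_1^\perp$. This settles $s=1$. For $s>1$, apply induction to $j-2=(m-1)+(s-1)$ of the normalized projections in $u_1^\perp$. □

**Proposition 3** *For all $m,D\geqslant1$, an admissible tree $Y\subseteq\mathbb E_m$ of depth at most $D$ satisfies both*
$$|Y|\leqslant(D+1)^{Cm}\qquad\text{and}\qquad|Y|\leqslant C_mD^{2m+1}.$$

*Proof.* Put the root at the origin. By (1), edge lengths do not decrease along a path that leads away from the root. Hence
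$$\ell(y)\leqslant|y|\leqslant D\,\ell(y),\qquad\text{and}\qquad|y|\leqslant D|x|\ \text{ for each descendant }x\text{ of }y.\tag{2}$$

*Shells.* For $t\in\mathbb Z$, let $S_t:=\{x\in Y:2^t\leqslant|x|<2^{t+1}\}$. Call $t$ *occupied* if $S_t\neq\emptyset$. By (1) and (2), the rescaled shell $\tilde S_t:=2^{-t-1}S_t$ is a subset of the unit ball with mutual distances at least $1/(2D)$. Comparing volumes gives $|S_t|\leqslant(5D)^m$.

For $y\neq o$, let $b(y)$ be the index of the shell containing $y$, and $a(y)$ that of the shell containing $p(y)$, with $a(y):=-\infty$ if $p(y)=o$. Put $u(y):=y/|y|$. For $x\neq y$, the inequality $|x-y|^2\geqslant|y-p(y)|^2$ implies $2\langle x,y\rangle\leqslant|x|^2+2|p(y)||y|$. Therefore, if $x\in S_t$ and $a(y)\leqslant t\leqslant b(y)$, then
$$\Big\langle\frac x{|x|},u(y)\Big\rangle\leqslant3\cdot2^{-i},\qquad\text{where } i:=\min\{t-a(y),\,b(y)-t\}.\tag{3}$$
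Indeed, this is trivial for $i=0$. For $i\geqslant1$, the left hand side is at most $|x|/(2|y|)+|p(y)|/|x|\leqslant2^{-i}+2^{1-i}$.

*Chains.* Put
$$h:=\lceil\log_2D\rceil,\qquad g:=3h+3m+2,\qquad\eta:=3\cdot2^{h-g}\leqslant8^{-m}D^{-2}.$$
We recursively define certain sequences of vertices, called *chains*, each with an interval of integers. The empty chain has the interval $\mathbb Z$.

Let $(y_1,\dots,y_j)$ be a chain with interval $I$. If $I$ contains no occupied index, the chain has no extensions. Otherwise choose a point $x$ in the highest occupied shell with index in $I$. The extensions are the sequences $(y_1,\dots,y_j,y)$, where $y\neq o$ lies on the path from $o$ to $x$ and the interval $(a(y),b(y)]$ meets $I$. Such an extension gets the interval
$$I':=I\cap[a(y)+g,\ b(y)-g],$$
and it *owns* those indices in $I\cap(a(y),b(y)]$ that are not in $I'$.

Each chain has at most $D$ extensions, so there are at most $D^j$ chains of length $j$. Each owns at most $2g$ indices.

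The directions $u(y_k)$ in a chain have pairwise inner products at most $\eta$. To see this, consider an extension by $y$ as above and some $k\leqslant j$. We have $I\subseteq[a(y_k)+g,\,b(y_k)-g]$. The index $b(y)$ is at least as large as some element of $I$. By (2), it exceeds the index of $x$ by at most $h$. Thus
$$a(y_k)+g\leqslant b(y)\leqslant b(y_k)-g+h,$$
and (3) gives $\langle u(y),u(y_k)\rangle\leqslant\eta$. By Lemma 2(a), no chain is longer than $2m$.

Every occupied index $t$ is owned by some chain. For if $t$ lies in the interval $I$ of a chain, take the first vertex $y$ on the chosen path with $b(y)\geqslant t$. Then $a(y)<t\leqslant b(y)$, so the extension by $y$ either owns $t$ or has $t$ in its interval. The second alternative cannot occur indefinitely. Consequently
$$|Y|\leqslant1+\sum_{j=1}^{2m}D^j\cdot2g\,(5D)^m\leqslant(D+1)^{Cm},$$
which is the first assertion.

*The sharp count.* Note that $g\leqslant C_mD$. The shells owned by chains of length at most $m$ therefore contain at most $2mg\,5^mD^{2m}\leqslant C_mD^{2m+1}$ points.

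Now consider a chain $(y_1,\dots,y_j)$ of length $j=m+s$, where $1\leqslant s\leqslant m$. Let $t$ be an index it owns, and put $i:=\min\{t-a(y_j),\,b(y_j)-t\}$. Then $0\leqslant i<g$, and each value of $i$ belongs to at most two indices $t$. By (3), all $x\in\tilde S_t$ satisfy
$$\langle x,u(y_k)\rangle\leqslant\eta\quad(k<j),\qquad\langle x,u(y_j)\rangle\leqslant3\cdot2^{-i}.$$
We use Lemma 2(b) twice.

- Applied to the first $j-1$ directions, it places $\tilde S_t$ within $C_m/D$ of a subspace $V$ of dimension $m-s+1$. For $s=1$ we simply take $V=\mathbb E_m$.
- Applied to all $j$ directions with the parameter $\eta+3\cdot2^{-i}$, it places $\tilde S_t$ within $\delta:=C_m(2^{-i/2}+1/D)$ of a subspace $W$ of dimension $m-s$.

The projection of $W$ into $V$ lies in a hyperplane of $V$. So $\tilde S_t$ lies in a rectangular box with $m-s$ sides of length 2, one side of length $2\delta$, and $s-1$ sides of length $C_m/D$. Since its points are $1/(2D)$-separated,
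$$|S_t|\leqslant C_mD^{m-s+1}\,(2^{-i/2}+1/D).$$
Summing over $i<g$, the shells owned by this chain contain at most $C_mD^{m-s+1}$ points. There are at most $D^{m+s}$ such chains, so each value of $s$ contributes at most $C_mD^{2m+1}$. □

## 4 The largest components of given depth

The preceding proof suggests how to attain the bound. One should use $m$ nested families of long edges in mutually orthogonal directions, and fill many shells in the orthant that they leave free.

Call a finite sequence of distinct points *good* if each point $y$ after the first has a parent earlier in the sequence, and

(i) the distances $\ell(y)$ to the parents do not decrease along the sequence;

(ii) the closed ball of radius $\ell(y)$ about $y$, called the *ball of $y$*, contains no earlier point except the parent.

Taking its first two points as roots, a good sequence is a strict drawing.

**Lemma 4** *For $m,k\geqslant2$, there is a good sequence in the non-negative orthant of $\mathbb E_m$ that starts at $0$, has at least $k^{m+1}$ points, and has depth at most $Cmk$. Its edges have length at least $1/2$, and none of its balls contains $e_m/4$.*

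*Proof.* Write points as $(a,b,z)$ with $z\in\mathbb R^{m-2}$. Let $U$ consist of the integer points of the following three kinds:
$$\begin{aligned}
&(a,0,0)&&\text{with }8\leqslant a\leqslant16,\\
&(a,b,0)&&\text{with }a-b\in\{11,12\},\ 0\leqslant b\leqslant4k,\\
&(a,b,z)&&\text{with }3k\leqslant b\leqslant4k,\ 0\leqslant a\leqslant b+12,\ z\in[0,k]^{m-2}.
\end{aligned}$$
In the grid graph, $U$ induces a connected subgraph with more than $k^m$ vertices and diameter at most $Cmk$. Take a shortest-path spanning tree rooted at $8e_1$ and insert the midpoints of its edges. The resulting tree $T$ has edges of length $1/2$, and all its other distances are larger. It contains the straight path from $8e_1$ to $16e_1$.

Our sequence begins with the path $0,\frac12e_1,e_1,\dots,8e_1$. It continues with the non-root points of $T,2T,4T,\dots,2^{k-1}T$, each tree being listed parents first. The root of each tree has already been listed, since $8\cdot2^te_1=16\cdot2^{t-1}e_1$. The claims about size, depth, edge lengths, and the orthant are clear, and so is (i).

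For (ii), it remains to compare a non-root point of $2^tT$ with the points listed before that tree. Divide all coordinates by $2^t$. The earlier points then have $b\leqslant2k$ and $a-b\leqslant8$, and those off the first axis have $a-b\leqslant7$. A non-root point of $T$ has $b\geqslant3k-\frac12$, or has $a-b\geqslant9$, or equals $\frac{17}2e_1$. In the first two cases its distance from all earlier points exceeds $1/2$. In the last case the only exception is its parent $8e_1$.

Finally, $e_m\perp e_1$, so the balls on the initial path miss $e_m/4$. So do the others, because the points of $2^tT$ have norm at least $5\cdot2^t$ and their balls have radius $2^{t-1}$. □

**Theorem 5** *Let $m\geqslant2$. Let $N_m(D)$ be the largest size of a component of depth at most $D$ in the nearest neighbour graph of a finite subset of $\mathbb E_m$ with distinct distances. Then, for all $D\geqslant1$,*
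$$C_m^{-1}D^{2m+1}\leqslant N_m(D)\leqslant C_mD^{2m+1}.$$

*Proof.* Such a component is an admissible tree of depth at most $D+1$, so the upper bound follows from Proposition 3.

For the lower bound, fix $k\geqslant2$ and let $Q$ be the sequence of Lemma 4. Choose $\varepsilon\in(0,1/5)$ so small that every ball of $Q$ has distance greater than $\varepsilon$ from $e_m/4$.

For $i=m,\dots,1$ we define a procedure $P_i(p)$ that extends a good sequence. It is applied to a point $p$ whose $i$-th coordinate is minimal in the current sequence. It repeats the following steps $k$ times.

1. Choose $L$ larger than all edge lengths so far, and so large that all points so far lie within $\varepsilon L$ of $p$. Append $y:=p-Le_i$ as a child of $p$.
2. If $i<m$, append $y':=y-2Le_{i+1}$ as a child of $y$, and run $P_{i+1}(y')$. If $i=m$, append the non-root points of $y+4LQ$.
3. Replace $p$ by $y$.

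The ball of $y$ meets the half-space $\{x:x_i\geqslant p_i\}$ only in $p$, so Step 1 preserves goodness.

In Step 2 with $i<m$, we have $|y'-p|=\sqrt5L>(2+\varepsilon)L$. Hence the ball of $y'$ contains no earlier point but $y$. Also, the $(i+1)$-th coordinate of $y'$ is minimal, as $P_{i+1}$ requires. For $i=m$, the new edges have length at least $2L$. Since $p=y+4L\cdot e_m/4$, the choice of $\varepsilon$ ensures that the new balls miss all points listed before $y$.

By descending induction on $i$, all points appended in Step 2 have their first $i$ coordinates at least as large as those of $y$. Thus in Step 3 the $i$-th coordinate of $y$ is again minimal.

Running $P_1(0)$ on the one-point sequence gives a good sequence that contains $k^m$ disjoint copies of $Q$. It has at least $k^{2m+1}$ points and depth at most $m(k+1)+Cmk$. By Lemma 1 and the remark after it, $N_m(D)\geqslant k^{2m+1}$ whenever $D\geqslant Cmk$. Taking $k$ as large as possible gives the lower bound, the remaining small values of $D$ being covered by the constant. □

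## 5 Representation by random edge vectors

Frankl and Maehara [FM88] proved that trees with $n$ vertices have unit drawings in dimension $O(\log n)$. We now replace $\log n$ by the growth exponent, adapting the method of [KL07].

We use the symmetric local lemma [AS16] in the following form. Suppose each of finitely many events has probability at most $\rho$ and is determined by a set of independent random variables. If each of these sets meets at most $\Delta$ of them, itself included, and $e\rho\Delta\leqslant1$, then with positive probability none of the events occurs.

**Proposition 6** *Let $\gamma\geqslant1$. A finite tree with $|B(v,r)|\leqslant(r+1)^\gamma$ for all $v$ and $r$ has a unit drawing in dimension at most $C\gamma$.*

*Proof.* Orient the edges away from some vertex. If vectors $\xi(e)$ are assigned to the edges, write $\xi(P)$ for their sum along a path $P$, with signs according to the orientation. It suffices to assign unit vectors so that $|\xi(P)|>1$ for all paths of length at least two.

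*Long paths.* Put
$$q:=\lceil48\gamma\rceil,\qquad R_0:=8^8,\qquad R_{k+1}:=R_k^2,\qquad a_k:=R_k^{-1/4}.$$
For $k=0,1,\dots$ in turn, as long as $R_k$ does not exceed the diameter of the tree, we choose unit vectors $\xi_k(e)\in\{\pm q^{-1/2}\}^q$ such that
$$\Big|\sum_{j\leqslant k,\ j\equiv k\ (\mathrm{mod}\ 4)}a_j\,\xi_j(P)\Big|>2\qquad\text{for all paths }P\text{ with length in }[R_k,R_{k+1}).\tag{4}$$

To see that this is possible, fix the earlier choices, write $R=R_k$, and choose the $\xi_k(e)$ independently and uniformly. For a path of length $r\geqslant R$, the coordinates of $\xi_k(P)$ are independent scaled simple random walks. Hence $\xi_k(P)$ lies in a fixed translate of the lattice $2q^{-1/2}\mathbb Z^q$ and takes each value with probability at most $R^{-q/2}$.

If (4) fails for $P$, then $\xi_k(P)$ lies in a fixed ball of radius $2/a_k$. The lattice cubes centred in this ball lie in the concentric ball of radius $2/a_k+1\leqslant3/a_k$. As the unit ball has volume at most $(2\pi e/q)^{q/2}$, their number is at most $(8/a_k)^q$. So the failure probability is at most
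$$(8R^{-1/4})^q\leqslant R^{-q/8}\leqslant R^{-6\gamma}.$$

If another path of length less than $R^2$ shares an edge with $P$, both its ends are within $2R^2$ steps of a given end of $P$. There are at most $(2R^2+1)^{2\gamma}\leqslant R^{5\gamma}$ such paths, including $P$. Since $eR^{-\gamma}\leqslant1$, the local lemma yields (4).

Define $w(e)\in\mathbb E_{4q}$ by four blocks, the $c$-th being $\sum_{j\equiv c\ (\mathrm{mod}\ 4)}a_j\xi_j(e)$. Then $|w(e)|\leqslant\sum_ja_j\leqslant1/32$. For a path with length in $[R_k,R_{k+1})$, the terms with $j>k$ change the sum in (4) by at most
$$R_{k+1}\sum_{j\geqslant k+4}a_j\leqslant R_k^2\cdot2R_k^{-4}<1 .$$
Thus $|w(P)|>1$ for every path of length at least $R_0$.

*Short paths.* Colour the edges greedily so that the edges of each path shorter than $R_0$ get different colours. Identifying each edge with its head shows that $M\leqslant(R_0+1)^\gamma$ colours suffice.

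Choose a unit vector for each colour so that any two have inner product at most $\varepsilon:=1/(4R_0)$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with positive probability in any dimension greater than $4\varepsilon^{-2}\ln M$, and this bound is at most $C\gamma$. Let $u(e)$ be the vector of the colour of $e$, and put
$$\xi(e):=\Big(\sqrt{1-|w(e)|^2}\;u(e),\ w(e)\Big).$$
These are unit vectors. For paths of length at least $R_0$, the second component gives $|\xi(P)|>1$. For a path of length $r$ with $2\leqslant r<R_0$, the first component gives
$$|\xi(P)|^2\geqslant r(1-2^{-10})-r^2\varepsilon\geqslant r\big(\tfrac34-2^{-10}\big)>1 .$$
□

**Theorem 7** *There is an absolute constant $C$ such that every finite metric space $X$ with at least two points and distinct distances satisfies*
$$\gamma(X)/C\leqslant\dim_{\rm nn}X\leqslant C\,\gamma(X).$$

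*Proof.* The upper bound follows from Proposition 6 and Lemma 1. Conversely, in a representation in $\mathbb E_m$, each ball $B(v,r)$ is an admissible tree of depth at most $2r$. By Proposition 3,
$$|B(v,r)|\leqslant(2r+1)^{Cm}\leqslant(r+1)^{2Cm},$$
so $\gamma(X)\leqslant2Cm$. □

The constant obtained is large, and I have not tried to optimize it.

**Corollary 8** *For finite metric spaces with distinct distances, the following hold.*

*(a) A class of spaces has nearest neighbour representations in one fixed dimension if and only if its growth exponents are bounded.*

*(b) Given the map $\mathrm{nn}$ on $n$ points, $\dim_{\rm nn}X$ can be computed up to an absolute constant factor in $O(n^2)$ time.*

*(c) If $G_{\rm nn}(X)$ is the complete binary bi-rooted tree of depth $D\geqslant2$, then $\dim_{\rm nn}X=\Theta(D/\log D)$.*

*Proof.* Part (a) is immediate. For (b), run a breadth-first search from each vertex. In (c), all balls satisfy $|B(v,r)|\leqslant\min\{3\cdot2^r,2^{D+2}\}$, and the ball of radius $D$ about a root has at least $2^D$ vertices. Hence $\gamma(X)=\Theta(D/\log D)$. □

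## 6 Thirteen points in space

For small spaces, constant factors matter and explicit drawings are needed. The following settles [Hei02, Conjecture 7].

**Theorem 9** *Every metric space with at most thirteen points and distinct distances has a nearest neighbour representation in $\mathbb E_3$. This fails for fourteen points.*

*Proof.* Suppose $G_{\rm nn}(X)$ is a star with thirteen leaves. In a representation, each triangle formed by the centre and two leaves has its strictly longest side opposite the centre. So the centre sees any two leaves under an angle greater than $60^\circ$. By the theorem of Schütte and van der Waerden [SW53], at most twelve directions in $\mathbb E_3$ have mutual angles of at least $60^\circ$. This proves the second claim.

For the first claim, by Lemma 1 it suffices to give a unit drawing of any tree with at most thirteen vertices. Put a centroid at the origin. Its removal leaves at most twelve *branches* with at most six vertices each. The *top* of a branch is its vertex adjacent to the centroid. Call a branch *straight* if it is a path starting at its top, and *bushy* otherwise.

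A bushy branch has at least three vertices. So either there are at most three of them, or there are four and no other branches. In the first case, assign distinct vertices of a regular icosahedron to the branches, using non-adjacent ones for the bushy branches. In the second case, use a regular tetrahedron. Either way, each branch gets a unit vector $u$. All mutual angles are at least $\varphi:=\arccos(1/\sqrt5)>63.4^\circ$, and those between bushy branches exceed $109^\circ$. Draw each straight branch as $u,2u,3u,\dots$.

*Drawing a bushy branch.* Put its top at $u$. Let $p_1,\dots,p_5$ be the vertices, in cyclic order, of a regular pentagon on the unit circle in $u^\perp$. Number the edges of the branch in depth-first order from the top, visiting leaves first at each vertex. Draw edge $i$, directed away from the top, as the unit vector
$$\tfrac12u+\tfrac{\sqrt3}2p_i .$$
There is one exception. If the top has two children, one a leaf and the other carrying three leaves, interchange the numbers 2 and 3.

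For two non-adjacent vertices of the branch, let $A$ and $B$ be the sets of numbers on the paths descending to them from their last common ancestor, with $|A|\geqslant|B|$. Their squared distance is
$$\tfrac14(|A|-|B|)^2+\tfrac34|P|^2,\qquad P:=\sum_{i\in A}p_i-\sum_{i\in B}p_i .$$
This exceeds 1 if $|A|-|B|\geqslant3$. It also does if $|A|-|B|=2$, since a non-empty signed sum of distinct $p_i$ vanishes only if it contains all five with equal signs. In the remaining cases we show $|P|^2>4/3$. Outside the exceptional tree, one of $A,B$ entirely precedes the other.

- For sizes $(1,1)$, we have $|P|^2\geqslant2-2\cos72^\circ>1.38$.
- For sizes $(2,2)$ and $(3,2)$, which do not occur in the exceptional tree, the sets do not interleave on the pentagon. This gives $|P|^2\geqslant5$.
- For sizes $(2,1)$, we have $|P|^2>2$ unless $B=\{i\}$ and $A=\{i-1,i+1\}$ modulo 5. In depth-first order this can only mean $A=\{1,4\}$, $B=\{5\}$, or $A=\{2,5\}$, $B=\{1\}$. The former contradicts visiting leaves first, and the latter forces the exceptional tree. There, after the interchange, $B=\{1\}$ and $A$ is $\{2,3\}$, $\{3,4\}$, or $\{3,5\}$, none of which is excluded.

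*Different branches.* Let $x$ be a vertex $n\geqslant1$ steps below the top of a bushy branch with direction $u$. Its component along $u$ is $1+n/2$. Its distance from the axis is $\sqrt3/2$ if $n=1$, and less than $1.41$ in general, since a sum of distinct $p_i$ has length at most $(1+\sqrt5)/2$. Thus $|x|\geqslant\sqrt3$, and the angle between $x$ and $u$ is less than $36^\circ$. Two such vertices from different bushy branches therefore have distance at least $2\sqrt3\sin18.5^\circ>1$.

All other vertices outside the branch of $x$ have the form $ju'$, where $j\geqslant0$ is an integer and $u'$ is the direction of another branch. If $n\geqslant2$, the distance from $x$ to the ray through $u'$ is at least
$$2\sin\varphi-1.41\cos\varphi>1 .$$
If $n=1$, then $|x|=\sqrt3$ and $\langle x,u'\rangle\leqslant\sqrt3\cos(\varphi-30^\circ)<1.45$. Hence $|x-ju'|^2\geqslant3-2.9j+j^2>1$ for every integer $j\geqslant0$.

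Finally, points $ju$ and $j'u'$ on different rays, with $j,j'\geqslant1$, have distance at least $2\sin(\varphi/2)>1$. The origin has distance greater than 1 from all vertices but the tops. □

Let $\kappa_m$ be the largest number of directions in $\mathbb E_m$ with mutual angles greater than $60^\circ$. As above, a star with $\kappa_m+2$ vertices has no representation in $\mathbb E_m$. No smaller space fails for $m=2$, by [Hei02, Proposition 6], or for $m=3$, by Theorem 9. This suggests the following, which I have not proved for $m\geqslant4$.

**Conjecture 10** *For every $m\geqslant2$, each metric space with at most $\kappa_m+1$ points and distinct distances has a nearest neighbour representation in $\mathbb E_m$.*
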